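# Extra Components Need Not Rescue Multiplicative Algorithms for Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative matrix factorization (NMF) has a trivial exact solution once the number $r$ of components reaches the number of rows. We ask whether the multiplicative algorithms of Lee and Seung then find an exact solution. For every $r$ we give a strictly positive $3\times7$ matrix, with entries between $r^{-O(1)}$ and $1$, on which the Kullback-Leibler algorithm converges to an inexact factorization with probability $1-O(r^{-1/20})$. The starting entries may be independent uniform, exponential or half-normal variables. Thus no number of components that depends only on the size of the data makes a random start reliable. We also give one positive $7\times8$ matrix on which the Kullback-Leibler and least squares algorithms each fail from an open set of starts, for every $r\ge7$.

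## 1 Introduction

A common remedy for bad local minima is to fit more components than the data require. It helps in learning Gaussian mixtures [1] and, empirically, other latent variable models [2]. Wide models can have descending paths from every point to a global minimum [3, 4], and there are global optimality theorems in the limit of infinite width [5].

NMF offers a clean test of this remedy. Lee and Seung [6] introduced two multiplicative algorithms, and set aside global optimization because the costs are not convex. But with as many components as rows the global problem is trivial, and any failure belongs to the algorithm.

The closest earlier work that we know is by Zhang [7], who constructs spurious local minima of least squares NMF at every search rank $r$. Those matrices are block diagonal and have more than $r$ rows, and the result does not say whether an algorithm reaches the minima. Jin et al. [8] prove that randomly initialized EM fails with high probability on Gaussian mixtures fitted with the true number of components. Here we follow a randomly initialized algorithm for all time, on strictly positive data of fixed size, with arbitrarily many surplus components.

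## 2 Overcomplete factorization

We study the following question:

> **Overcomplete NMF** Let $V$ be a strictly positive $n\times m$ matrix, to be factorized into an $n\times r$ matrix $W$ and an $r\times m$ matrix $H$. If $r$ is large enough in terms of $n$ and $m$, do the multiplicative updates usually reach $WH=V$?

For $r\ge n$, one exact solution takes the unit vectors as columns of $W$.

Strict positivity is the main difficulty in answering the question negatively. A zero in $V$ can exclude a component from a column permanently. A positive entry, however small, must be covered by some component. That component then feels a pull which may act for an unlimited time.

## 3 Cost functions and update rules

Write $X=WH$ and $Q_{i\mu}=V_{i\mu}/X_{i\mu}$. The *least squares updates* of [6], for the cost $\frac12\|V-X\|^2$, are

$$H_{a\mu}\leftarrow H_{a\mu}\frac{(W^TV)_{a\mu}}{(W^TX)_{a\mu}},\qquad W_{ia}\leftarrow W_{ia}\frac{(VH^T)_{ia}}{(XH^T)_{ia}}.\tag{1}$$

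The *divergence updates*, for the cost $\sum_{i\mu}(V_{i\mu}\log Q_{i\mu}-V_{i\mu}+X_{i\mu})$, are

$$H_{a\mu}\leftarrow H_{a\mu}\frac{\sum_iW_{ia}Q_{i\mu}}{\sum_iW_{ia}},\qquad W_{ia}\leftarrow W_{ia}\frac{\sum_\mu H_{a\mu}Q_{i\mu}}{\sum_\mu H_{a\mu}}.\tag{2}$$

A *sweep* updates $H$ and then $W$, recomputing $X$ in between.

A *random start* draws all entries of $W$ and $H$ independently from one density on $(0,\infty)$. We assume that the density is bounded, is bounded away from zero on some interval $(0,x_0)$, and has finite moments of all orders. The uniform law on $(0,1)$, the exponential law and the half-normal law all qualify.

## 4 Failure of the update rules

Put $\tau=r^{-5/4}$, $\delta=\tau^A$ and $\eta=\delta^{20}$, and define

$$V_r=\left[\ \begin{matrix}1\\1\\1\end{matrix}\quad\delta\begin{pmatrix}1&\eta&3\tau\\3\tau&1&\eta\\\eta&3\tau&1\end{pmatrix}\quad\delta\begin{pmatrix}2\tau&\eta&\eta\\\eta&2\tau&\eta\\\eta&\eta&2\tau\end{pmatrix}\right].\tag{3}$$

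**Theorem 1** *There is an absolute constant $A$ with the following property. Run the divergence updates on $V_r$ with $r$ components from a random start. With probability $1-O(r^{-1/20})$, the factors converge to a limit in which three entries of $WH$ exceed those of $V_r$ by a factor of at least $r$. In this limit, all but three rows of $H$ vanish outside the first column. The implied constant depends only on the density.*

Any guarantee of success of the form "$r\ge r_0(V)$ suffices" must therefore let $r_0$ grow at least as a power of $\max V/\min V$, even for $3\times7$ matrices.

If we ask only for an open set of bad starts, one matrix serves for all $r$ and both algorithms. Let $J$ be the $7\times7$ matrix of ones and $\mathbf 1$ a column of ones.

**Theorem 2** *Let $V=[\,3I+J\ \ \mathbf 1\,]$. For each of the rules (1) and (2) and every $r\ge7$, there is a nonempty open set of positive starts from which the cost stays above a positive constant independent of $r$.*

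Both proofs appear in Section 6.

## 5 Landscape versus dynamics

No barrier in the cost protects the limit in Theorem 1. There, $r-3$ rows of $H$ are proportional. For $r\ge7$, three of these components can be merged continuously into a fourth without changing $X$. The freed columns of $W$ can be made unit vectors. The product can then follow the straight line from $X$ to $V$, along which the cost decreases.

The algorithm misses this path for the following reason. The first column of $V_r$ is heavy and holds all components nearly still. Each pair of small columns selects one *leader*, and the three leaders move slowly to a triangle inscribed in the probability simplex. This triangle encloses the remaining components but misses the small columns. The geometry of such nested polytopes is studied in [9, 10].

The components then compete to cover the entries $\delta\eta$. If one of the remaining components won this competition, it would be pulled outward indefinitely. We show that the leaders win before the others have moved appreciably. The argument resembles competitive exclusion for a single nutrient [11].

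## 6 Proofs of failure

Consider the rules (2) on $V_r$. Label the columns $0,p_1,p_2,p_3,q_1,q_2,q_3$, and call the last six *small*. The index $j$ is read modulo 3, and $|\cdot|$ is the $\ell_1$ norm.

We write $\tilde O(x)$ for a quantity bounded by $\tau^{-C}x$, where $C$ is absolute and independent of $A$. We take $A$ so large that each of the finitely many terms $\tilde O(\delta)$ below is at most $\delta^{1/2}\le\tau^{10}$. We then take $r$ large.

Let $w_a$ be column $a$ of $W$, normalized to sum to one. Put $h_{a\mu}=H_{a\mu}\sum_iW_{ia}$ and $M_a=\sum_\mu h_{a\mu}$. The updates multiply $H_{a\mu}$ and $W_{ia}$ by

$$g_{a\mu}=\sum_iw_{ia}Q_{i\mu},\qquad\varphi_{ia}=\sum_\mu h_{a\mu}Q_{i\mu}/M_a.$$

The $W$ update multiplies $h_{a\mu}$ by $f_a=\sum_iw_{ia}\varphi_{ia}$.

As in the EM reading of these rules [12], define the *shares* $N^a_{i\mu}=w_{ia}h_{a\mu}Q_{i\mu}$, which sum over $a$ to $V_{i\mu}$. The $H$ update sets $h_{a\mu}=\sum_iN^a_{i\mu}$ and makes the column sums of $X$ exact. The $W$ update sets $M_aw_{ia}=\sum_\mu N^a_{i\mu}$ and makes the row sums exact.

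Just before a $W$ update, put $k_a=\sum_{\mu\ne0}h_{a\mu}$ and $b_{ia}=\sum_{\mu\ne0}N^a_{i\mu}$. With primes for updated values,

$$\varphi_{ia}-1=\frac{h_{a0}(Q_{i0}-1)+b_{ia}/w_{ia}-k_a}{M_a},\qquad f_a-1=\frac{h_{a0}(w_a\cdot Q_0-1)+|b_a|-k_a}{M_a},\tag{4}$$

$$X_0'-\mathbf 1=\sum_a(b_a-f_ak_aw_a'),\tag{5}$$

$$w_a'=(1-\omega_a)\frac{w_a\circ Q_0}{w_a\cdot Q_0}+\omega_a\hat b_a,\qquad\omega_a=\frac{|b_a|}{M_a'},\quad\hat b_a=\frac{b_a}{|b_a|}.\tag{6}$$

Here $X_0$ and $Q_0$ denote column 0, and $\circ$ is the entrywise product.

Let $E$ be the largest value of $|Q_{i0}-1|$ used in either update of a sweep. The $H$ update multiplies $X_{i0}$ by an average of the entries of $Q_0$. Hence $E=O(|X_0-\mathbf 1|)$, with $X_0$ taken at the start of the sweep, whenever the right side is small. While all $h_{a0}\ge\tau^3/2$, Eqs. (4) and (5) therefore preserve the rough bounds

$$E=O(\delta),\qquad g_{a0},f_a=1+\tilde O(\delta),\qquad\varphi_{ia}\ge1-\tilde O(\delta),\tag{7}$$

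with $\varphi_{ia}=1+\tilde O(\delta)$ if $w_{ia}\ge\tau$.

**Definition 1** *A state produced by a $W$ update is* prepared *if the components can be numbered so that, for $j=1,2,3$, all $i,a$ and all small $\mu$:*

*(a) $w_{ia}\ge100\tau$, $\ h_{a0}\ge\tau^3$, $\ h_{a\mu}\ge\tau^4\delta$ and $\sum_ah_{a\mu}\le2\delta$;*

*(b) $w_{ij}\ge\sqrt\tau$, and $w_{jj}\ge w_{ja}+10\sqrt\tau$ for $a\ne j$;*

*(c) $M_j\le\tau^{3/4}$ and $|w_j-e_j|\le\tau^{1/3}$, where $e_j$ is the $j$th unit vector.*

Components $1,2,3$ are the *leaders* and the others are *idle*. Leader $j$ is the *owner* of columns $p_j$ and $q_j$.

**Lemma 1** *With probability $1-O(r^{-1/20})$, a random start is prepared after one sweep.*

**Proof:** With this probability, all starting entries lie in $[r^{-1.05},r^{0.02}]$. By Chebyshev's inequality we may also assume that all entries of $X$ equal $r\bar x^2(1+O(r^{-0.4}))$, where $\bar x$ is the mean of the density.

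Let $y_{ja}=(W_{j+1,a}+W_{j+2,a})/W_{ja}$. Its density at $s$ is $O(s)$, and $\Pr(y_{ja}\le s)$ is of order $s^2$ for small $s$. Put $s=r^{-0.49}$. For each $j$ we exclude three events:

- No $y_{ja}$ is at most $s$. This has probability $\exp(-\Omega(r^{0.02}))$.
- Some $y_{ja}\le s$ is within $r^{-0.6}$ of another $y_{ja'}$. This has probability $O(r^2s^3r^{-0.6})=O(r^{-0.07})$.
- Some $a$ has $y_{ja}\le s$ and $\min_iW_{ia}\le r^{-0.6}W_{ja}$. This has probability $O(rs\,r^{-0.6})=O(r^{-0.09})$.

Let leader $j$ minimize $y_{ja}$. The leaders lie near different unit vectors, so they are distinct.

The first $H$ update gives

$$h_{a\mu}=\frac{H_{a\mu}\sum_iW_{ia}V_{i\mu}}{r\bar x^2}(1+O(r^{-0.4})),\qquad X_0=\mathbf 1+O(r^{-0.4}),$$

with starting values on the right. So $h_{a0}$ lies between $\Omega(r^{-3.1})$ and $O(r^{-0.96})$, and $h_{a\mu}=\Omega(\tau\delta r^{-3.1})$ for small $\mu$. By Eq. (4), the first $W$ update has $\varphi_{ia}=1+O(r^{-0.4})$. Each leader's margin in $y_{ja}$ thus remains at least $r^{-0.6}/2$. Substituting $\tau=r^{-5/4}$ gives (a), (b) and (c). ■

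The rest of the argument is deterministic. We mark values at the prepared state by bars, and rescale so that the columns of $W$ sum to one there. Leader $j$ will travel toward

$$c_j=\frac{(1+2\tau)e_j+3\tau e_{j+1}}{1+5\tau}.$$

**Definition 2** *A state is* on track *if, up to entrywise factors $1+O(\tau^{25/24})$, every $h_{a0}$ equals $\bar h_{a0}$, every idle $w_a$ equals $\bar w_a$, and every leader $w_j$ is within $\tilde O(\eta)$ of the segment $[\bar w_j,c_j]$.*

**Lemma 2** *Let $j$ own $\mu$, and put $z_\mu=\sum_{a\ne j}h_{a\mu}/h_{j\mu}$. A sweep that starts on track gives $z_\mu'\le(1-\tau/3)z_\mu+3\eta/\tau$. The same bound holds after its $H$ update.*

**Proof:** Take $j=1$. Let $\pi$ be column $\mu$ with its entries $\delta\eta$ set to zero, normalized to sum to one. Define $\theta(v,w)=\sum_{i=1,2}\pi_iv_i/w_i$. We claim that $\theta(w_a,w_1)\le1-\tau/2$ for $a\ne1$.

The errors allowed in Definition 2 change $\theta$ by $o(\tau)$. Also $\theta$ is linear in $v$ and convex in $w$. So it suffices to show $\theta\le(1+2\tau)/(1+3\tau)$ for $w\in\{\bar w_1,c_1\}$ and $v\in\{\bar w_a\ (a\ne1),\,c_2,\,c_3\}$.

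For $w=\bar w_1$, condition (b) gives $\theta(\bar w_a,w)\le1-7\sqrt\tau$, while $c_2$ and $c_3$ give $O(\sqrt\tau)$. For $w=c_1$, put $\lambda=(1+5\tau)/(1+3\tau)$. The two ratios $\pi_i/w_i$ are

$$\left(\frac{\lambda}{1+2\tau},\ \lambda\right)\text{ for }p_1,\qquad\left(\frac{1+5\tau}{1+2\tau},\ 0\right)\text{ for }q_1.\tag{8}$$

Hence $\theta(\bar w_a,c_1)\le(1+3\tau)(1-100\tau)$, $\ \theta(c_2,c_1)\le(1+2\tau)/(1+3\tau)$ and $\theta(c_3,c_1)=O(\tau)$. This proves the claim.

The entries set to zero carry at most a fraction $\eta/\tau$ of the column. By Jensen's inequality, the $H$ update gives

$$\frac{h_{1\mu}'}{|V_\mu|}\ge\left(1-\frac\eta\tau\right)\sum_i\pi_i\frac{w_{i1}h_{1\mu}}{X_{i\mu}}\ge\frac{1-\eta/\tau}{1+(1-\tau/2)z_\mu}.$$

The left side is $1/(1+z_\mu')$. By Eq. (7), the $W$ update changes $z_\mu'$ by a factor $1+\tilde O(\delta)$. ■

By Eq. (7), the first $\lceil\tau^{-2}\rceil$ sweeps after the prepared state change each $w_{ia}$ and $h_{a0}$ by a total factor $1+\tilde O(\delta)$. They stay on track, and before they end Lemma 2 gives $z_\mu=\tilde O(\eta)$. Number the following sweeps $t=0,1,\dots$.

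Each update uses an array of shares in the small columns. For each of the two updates in sweep $t$, take the $\ell_1$ distance of this array from that of the preceding update, and add the total of its idle shares. Let $u_t$ be the sum over both updates. We will prove by induction on $T$ that

$$\sum_{t<T}E_t\le\tau^{25/24},\qquad\sum_{t<T}u_t\le\sqrt\eta.\tag{9}$$

Assume Eq. (9) for a given $T$. On track, $z_\mu=\tilde O(\eta)$ implies that every share of a non-owner in a small column is $\tilde O(\delta\eta)$. Therefore

$$u_t=\tilde O(\delta\eta),\qquad\hat b_j=c_j+\tilde O(\eta),\qquad\delta\le|b_j|\le2\delta.\tag{10}$$

Since $\big||b_a|-k_a\big|\le u_t$, Eqs. (4) and (9) keep all $h_{a0}$ and all idle $w_a$ on track. They also keep the column sums of $W$ near one. Unrolling Eq. (6) keeps the leaders on track, and Lemma 2 keeps $z_\mu=\tilde O(\eta)$.

Proceeding sweep by sweep, these statements hold through sweep $T$. Including $t=T$ in Eq. (9) at most doubles its bounds. In the next three lemmas all times satisfy $t\le T$, and no constant depends on $T$.

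Call the multipliers $g_{a0}$, $g_{jp_j}$, $g_{jq_j}$, $f_a$ and all $\varphi_{ia}$ except $\varphi_{j+2,j}$ *regular*. Call a quantity *negligible* if it is $\tilde O(\eta/\delta)$.

**Lemma 3** *We have $\sum_tE_t=O(\tau^{13/12})$. The absolute deviations of any regular multiplier from 1 sum to $\tilde O(1)$. For $t\ge\delta^{-2}$, these deviations, $E_t$ and $|w_j-c_j|$ are negligible.*

**Proof:** Let $d_{jt}=|\hat b_j-w_j'|$ in sweep $t$. Put $d_t=\sum_jd_{jt}$ and $D_t=\sum_j\bar M_jd_{jt}$. Eq. (6) gives

$$d_{jt}\le(1-\omega_j)d_{j,t-1}+O(E_t+u_t/\delta),$$

and $\omega_j\bar M_j\ge\delta/2$. Together with Eqs. (4) and (5), this yields

$$D_t\le D_{t-1}-\tfrac12\delta d_{t-1}+O(\tau^{3/4}E_t+u_t/\delta),\qquad E_t\le K(\delta d_{t-1}+\delta E_{t-1}+u_{t-1})$$

for an absolute constant $K$. Set $L_t=D_t+E_t/(8K)$. Then

$$L_t\le L_{t-1}-\frac{\delta d_{t-1}}4-\frac{E_{t-1}}{16K}+O\!\left(\frac{u_t+u_{t-1}}\delta\right).\tag{11}$$

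Condition (c) gives $L_0=O(\tau^{13/12})$. Summing Eq. (11) shows that $\sum_t(\delta d_t+E_t)=O(\tau^{13/12})$. Eqs. (10) and (11) also give $L_t\le(1-\delta)L_{t-1}+\tilde O(\eta)$. So $d_t$ and $E_t$ are negligible for $t\ge\delta^{-2}-1$.

Finally, every regular multiplier differs from 1 by

$$\tilde O\big(E_t+E_{t-1}+\delta d_t+(u_t+u_{t-1})/\delta\big).$$

For $g_{a0}$ this is immediate, and for $f_a$ and idle $\varphi_{ia}$ it follows from Eq. (4). For leaders, use $\varphi_{ij}=f_jw_{ij}'/w_{ij}$, Eq. (6) and $w_{ij}\ge\tau$. For an owned column, $g_{j\mu}$ is the ratio of $\sum_iN^j_{i\mu}$ at two successive $H$ updates, divided by the intervening $f_j$. ■

We turn to the competition for the entries $\delta\eta$. The *helper* of $p_j$ is leader $j+1$, and the helper of $q_j$ is leader $j+2$. The *losing entries* are the $W_{j+2,j}$, together with those $H_{a\mu}$ for which $\mu$ is small and $a$ is neither its owner nor its helper.

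**Lemma 4** *At the start of each sweep $t\ge\delta^{-8}$, every losing entry is at most $e^{-\delta t/5}$, and $\tau^2/2\le1/Q_{j+2,\mu}\le4$ whenever $j$ owns $\mu$.*

**Proof:** Take $j=1$ and $t\ge\delta^{-2}$. At the start of the sweep put $Z=Q_{3\mu}$ and $\xi=1/Z=\sum_a\xi_a$, where $\xi_a=w_{3a}h_{a\mu}/(\delta\eta)$. Define

$$Z^*=\frac\lambda3\text{ for }p_1,\qquad Z^*=\frac{(1-\tau)(1+5\tau)}{(1+2\tau)^2}<1\text{ for }q_1,\qquad\xi^*=\frac1{Z^*}.$$

By Lemma 3, $Q_{1\mu}$ and $Q_{2\mu}$ differ negligibly from the values in Eq. (8). For $a\ne1$ we have $w_{3a}\ge\tau$, and we write

$$g_{a\mu}=1-\sigma_a+w_{3a}(Z-Z^*).\tag{12}$$

The choice of $Z^*$ makes $\sigma_a$ negligible for the helper. For all other $a\ne1$ we have $\sigma_a\ge\tau$. Indeed, for idle $a$, the value $1-\sigma_a$ is at most $\lambda(1-\frac23w_{3a})$ in $p_1$ and $(1+3\tau)(1-w_{2a})$ in $q_1$, up to negligible terms. For the remaining leader it is at most $\frac13+O(\tau)$.

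*Upper bound on $\xi$.* Leader 1 receives at most $2\delta\eta$ from row 3 of its own columns. From row 3 of another small column $\nu$ it receives $w_{31}h_{1\nu}Q_{3\nu}=o(\delta\eta)$. So $\hat b_{31}\le2.01\eta$, and Eq. (6) gives $w_{31}\le2.1\eta$ for $t\ge2\delta^{-2}$. From then on $\xi_1\le\frac34\xi^*$, and $\xi_1$ grows by at most $\tilde O(\delta)$ per sweep.

Each other $\xi_a$ is multiplied by $g_{a\mu}$ and by a regular multiplier. Up to negligible relative errors there are two cases:

- If $Z\ge Z^*$, then $g_{a\mu}\le Z/Z^*$. The new $\xi$ is at most $\xi^*+\tilde O(\delta)$.
- If $Z<Z^*$, then $g_{a\mu}\le1-\tau(Z^*-Z)$ and $\sum_{a\ne1}\xi_a\ge\xi/4$. The new $\xi$ is at most $\xi-\frac14\tau Z^*(\xi-\xi^*)+\tilde O(\delta)$.

Thus $(\xi'-\xi^*)_+\le(1-\tau/13)(\xi-\xi^*)_++\tilde O(\delta)$. Since $\xi\le4/(\delta\eta)$ always, we get $\xi\le\xi^*+\tilde O(\delta)$ for $t\ge3\delta^{-2}$.

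*Lower bound on $\xi$.* Since $g_{a\mu}\ge\tau Z$ for $a\ne1$, the value $\xi^+$ after the $H$ update is at least $\min(\xi,\tau)$, up to a negligible relative error. If $\xi^+\ge\tau^2$, Eq. (7) gives $\xi'\ge\tau^2/2$. Otherwise $g_{a\mu}\ge2$ for $a\ne1$, and

$$\varphi_{31}\ge(h_{10}Q_{30}+h_{1\mu}\tau^{-2})/M_1\ge1+2\delta.$$

In both cases $\xi'\ge\min((1+\delta)\xi,\tau^2/2)$.

Every multiplier is at least $\min Q\ge\delta\eta/4$. So all entries of $W$ and $H$ exceed $\exp(-\delta^{-3})$ at time $\lceil\delta^{-2}\rceil$, and $\exp(-\delta^{-6})$ at time $\lceil\delta^{-5}\rceil$. The first of these bounds gives $\xi\ge\tau^2/2$ for $t\ge\delta^{-5}$.

*Decay.* For $t\ge\delta^{-5}$ we now have $-\tilde O(\delta)\le Z-Z^*\le2\tau^{-2}$. For the helper $b$, Eq. (12) gives

$$\log g_{b\mu}\ge\tau^4(Z-Z^*)_+-\tilde O(\delta).$$

But $H_{b\mu}$ starts this period above $\exp(-\delta^{-6})$ and stays bounded. Therefore

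$$\sum_{\delta^{-5}\le s\le t}(Z_s-Z^*)_+=\tilde O(\delta^{-6}+\delta t).\tag{13}$$

A losing entry of $H$ has $\log g_{a\mu}\le-\tau+(Z-Z^*)_+$. For $W_{31}$, only columns $p_1$ and $q_1$ contribute more than negligibly to $\varphi_{31}-1=\sum_\nu h_{1\nu}(Q_{3\nu}-1)/M_1$. Hence

$$\log\varphi_{31}\le\frac\delta{\bar M_1}\Big(-\frac12+2\sum_{\mu=p_1,q_1}(1/\xi^+-Z^*)_+\Big).$$

Here $1/\xi^+\le3\tau^{-2}$, so $\varphi_{31}=1+\tilde O(\delta)$ and $1/\xi^+$ is within $\tilde O(\delta)$ of the next value of $Z$. Summing both logarithmic bounds with Eq. (13) proves the lemma. ■

**Lemma 5** *We have $\sum_{t\le T}u_t\le\sqrt\eta$.*

**Proof:** By Eq. (10), the sweeps $t\le\delta^{-8}+1$ contribute $\tilde O(\delta^{-7}\eta)=o(\sqrt\eta)$. Consider the later sweeps. By Lemma 4, terms containing a losing entry contribute at most $\Lambda_t=\eta^{-10}e^{-\delta t/5}$ to each quantity below, and $\sum_t\Lambda_t\le\eta^{10}$. These terms include all idle shares in small columns.

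Take $\mu$ owned by leader 1, with helper $b$. Apart from losing terms, row 3 of this column is covered by $b$ alone, and one other row by the owner alone. The remaining row $i$ is divided in the ratio

$$\rho=\frac{W_{ib}H_{b\mu}}{W_{i1}H_{1\mu}}=\tilde O(\eta).$$

This ratio changes only through $g_{b\mu}$ and regular multipliers. Let $G=\sum_t|g_{b\mu}-1|$, a finite sum over the later sweeps. By Lemma 3, the total variation of $\rho$ is $\tilde O(\eta(1+G))$.

To bound $G$, put $\alpha_t=w_{1b}Q_{1\mu}+w_{2b}Q_{2\mu}$, which lies in $[0,1-\tau/3]$ by Eq. (8). Then

$$\xi(t+1)=\varphi_{3b}\,g_{b\mu}\,\xi(t)+O(\Lambda_t)=\varphi_{3b}\big(\alpha_t\xi(t)+w_{3b}\big)+O(\Lambda_t).\tag{14}$$

The multiplier $\varphi_{3b}$ is regular. Apart from losing terms, $\alpha_t$ and $w_{3b}$ change only through regular multipliers and $\rho$. Their total variation is therefore $\tilde O(1+\eta G)$.

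Subtract successive instances of Eq. (14), and use $\alpha_t\le1-\tau/3$ and $\xi\le4$. This bounds the total variation of $\xi$ by $\tilde O(1+\eta G)$. Since $\xi\ge\tau^2/2$, the first equality in Eq. (14) gives $G=\tilde O(1+\eta G)$. So $G=\tilde O(1)$, and the later sweeps contribute $\tilde O(\eta)$ to $\sum_tu_t$. ■

**Proof of Theorem 1:** Assume the event of Lemma 1. Lemmas 3 and 5 establish Eq. (9) for $T+1$, so all the estimates above hold for all time.

The losing entries tend to zero, and these include all idle entries of $H$ in small columns. Every other entry has multipliers whose deviations from 1 are absolutely summable, so it converges. Finally, $X_{j+1,q_j}\ge w_{j+1,j}h_{jq_j}\ge\tau^2\delta$ for all $t\ge0$. The corresponding entry of $V_r$ is $\delta\eta$, and $\tau^2/\eta\ge r$. ■

For Theorem 2 we need local minima to hold nearby iterates even when they are not isolated. The next lemma adapts a standard argument [13]; see [14] for earlier stability results on these updates.

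**Lemma 6** *Let $V>0$, and let $x^*=(W,H)$ be a local minimum of either cost $F$. Suppose that $WH>0$ and that no column of $W$ or row of $H$ vanishes. Then the corresponding updates stay in any given neighborhood of $x^*$ if started close enough to $x^*$.*

**Proof:** Each update has the form $x_k\leftarrow x_k\rho_k$, where $\rho_k=1-\partial_kF/B_k$ and $B_k$ is the denominator in Eq. (1) or (2). Near $x^*$, both $B_k$ and $\rho_k$ are smooth and positive.

The auxiliary functions of [6, Lemmas 2 and 3] lie above $F$ and touch it at the current point. Evaluating them at the updated point shows that $F$ falls by at least

$$\tfrac12\sum_kx_kB_k(\rho_k-1)^2\qquad\text{or}\qquad\sum_kx_kB_k(\rho_k\log\rho_k-\rho_k+1),$$

respectively, with sums over the updated factor.

Put $\gamma^2=\sum_kx_k(\partial_kF)^2=\gamma_H^2+\gamma_W^2$, split by factor. Let $s$ be $\gamma_H$ before the $H$ update plus $\gamma_W$ after it. A sweep moves $x$ by $O(s)$ and lowers $F$ by $\Omega(s^2)$. Since $\nabla F$ is Lipschitz, $\gamma=O(s)$ at the start of the sweep.

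Let $\Delta=F-F(x^*)\ge0$. The Łojasiewicz gradient inequality [15], applied to the analytic function $y\mapsto F(y\circ y)$, gives $\gamma=\Omega(\Delta^\beta)$ near $x^*$ for some $\beta\in(0,1)$. By concavity, $s=O(\Delta^{1-\beta}-\Delta'^{\,1-\beta})$. While the iterates remain near $x^*$, their total movement is thus $O(\Delta_0^{1-\beta})$. Because the sweep is continuous and fixes $x^*$, they cannot leave if started close enough. ■

**Proof of Theorem 2:** First factorize $3I+J$ with seven components. Let $P$ be the point-line incidence matrix of the Fano plane, so that $PP^T=2I+J$ and $P\mathbf 1=3\cdot\mathbf 1$. Take $W=P$ and $H=cP^T$. Then

$$-\partial F/\partial X=\epsilon(3I-J),$$

with $(c,\epsilon)=(\frac65,\frac15)$ for least squares and $(\frac{10}9,\frac1{10})$ for the divergence. Since $(3I-J)P=3(P-J)$, the gradient vanishes on the positive entries of $W$ and $H$ and is strictly positive on their zeros.

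Fix the column sums of $W$ to remove the scaling symmetry. For each line, perturb the three positive entries in $W$ by $\alpha$, and those in $H$ by $c(\beta+s\mathbf 1)$, where $\alpha$ and $\beta$ sum to zero. Each off-diagonal entry of $X$ belongs to exactly one line. The second derivative of the cost in such an entry is $\kappa=1$ or $\kappa=c^{-2}$, respectively. Dropping the non-negative square terms from the diagonal entries, each line contributes to the Hessian at least

$$\kappa c^2\sum_{i\ne k}(\alpha_i+\beta_k+s)^2-6c\epsilon\,\alpha\cdot\beta\ \ge\ 6\kappa c^2s^2+c(\kappa c-3\epsilon)(\|\alpha\|^2+\|\beta\|^2).$$

In both cases $\kappa c>3\epsilon$. By the second order sufficient conditions, $(P,cP^T)$ is a local minimum. Its cost $F^*$ is positive.

Now append $r-7$ columns $\mathbf 1$ to $W$ and as many zero rows to $H$. Give $H$ an eighth column with all entries $1/(r-4)$, which fits the last column of $V$ exactly.

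At a nearby non-negative point, the first seven columns of the product have the form

$$W'H'+US=W'(H'+W'^{-1}US).$$

Here $(W',H')$ is near $(P,cP^T)$, the columns of $U$ are near $\mathbf 1$, and $S\ge0$ is small. Since $P^{-1}\mathbf 1>0$, the last factor is non-negative and near $cP^T$. The cost is therefore at least $F^*$. The enlarged point is a local minimum satisfying the hypotheses of Lemma 6, so all positive starts close enough to it keep cost at least $F^*$. ■

## 7 Discussion

On positive data that three components fit exactly, the randomly started divergence algorithm can fail with probability tending to one as the number of components grows. The surplus components are never removed. They stay occupied with a column that is already explained, so the descending path they make available is never taken.

The results have definite limits. The matrix in Theorem 1 depends on $r$, the constants are not optimized, and arithmetic is exact. The limiting error is large in relative terms on three entries, but small in absolute terms. For least squares we have proved failure only from an open set of starts, and whether it occurs with high probability remains open.
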